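# A TENSORIZATION INEQUALITY FOR LAD REGRESSION, WITH DEGREES OF FREEDOM AND TUNING OF THE LAD-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of nonzero coefficients is used as the degrees of freedom of the LAD-Lasso, by analogy with least squares. We ask what this count measures when prediction is judged by absolute error. It yields an exactly unbiased $C_p$ statistic for all designs if and only if the errors are logistic. To pass from expectations to individual samples, we prove a tensorization inequality: for product functionals of the responses and fitted values, no penalized LAD fit is worse than clipping each response to a fixed interval. This gives exponential concentration of the $C_p$ statistic with no condition on the design, dimension or signal. We deduce oracle inequalities for the tuned LAD-Lasso, including ones with leading constant arbitrarily close to one. Under a sparse Riesz condition the results extend to errors without moments. They show that the ordinary BIC, with no $\log p$ factor, preserves estimation consistency when $p\gg n$.

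*Key words and phrases:* BIC, degrees of freedom, Lasso, logistic distribution, oracle inequality, robust regression.

## 1. Introduction

Suppose that we observe

$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

together with a fixed $n\times p$ matrix $X$. The linear model is the case $\mu=X\beta_0$. For $\lambda>0$, the LAD-Lasso estimator $\hat\beta_\lambda$ minimizes

$$\|y-X\beta\|_1+\lambda\|\beta\|_1. \tag{1.2}$$

If there are several minimizers, we take the lexicographically smallest. Write $\mathrm{RSA}(\lambda)=\|y-X\hat\beta_\lambda\|_1$, and let $df(\lambda)$ be the number of nonzero coefficients.

Gao and Huang (2010) studied this estimator for deterministic $\lambda$. For practical use they proposed minimizing

$$n\log\{\mathrm{RSA}(\lambda)/n\}+\kappa_n\,df(\lambda), \tag{1.3}$$

with $\kappa_n=1$ (AIC) or $\kappa_n=(\log n)/2$ (BIC). They borrowed the count $df$ from the least squares result of Zou, Hastie and Tibshirani (2007), but assessed their fits by absolute prediction error. This raises a question. How much absolute error does one selected variable hide, and is that amount realized in the sample at hand or only on average? The answer settles the estimation part of a problem they left open: whether consistency survives tuning by (1.3).

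The closest earlier work is of three kinds. First, Koenker, Ng and Portnoy (1994) measured the dimension of a quantile fit by its number of zero residuals, and Li and Zhu (2008) identified this number with the divergence of the $\ell_1$-penalized fit. By Stein (1981), the divergence describes optimism in *squared* error under normal errors. Gao and Fang (2011) considered generalized degrees of freedom under absolute loss. For unpenalized fits, the optimism in absolute error is asymptotically $1/\{2f(0)\}$ per parameter, where $f$ is the error density (Burman and Nolan (1995); Giessing and He (2019)).

Second, Bellec and Zhang (2021) computed the variance of Stein's risk estimate and derived oracle inequalities from it. Those results concern squared error and rest on second moments.

Third, Belloni and Chernozhukov (2011) and Wang (2013) gave pivotal choices of $\lambda$ that attain near-oracle rates, without a comparison with the best $\lambda$. The high-dimensional BIC of Lee, Noh and Park (2014) for quantile regression inflates the penalty by a diverging factor. Such factors arise naturally when the fit is controlled through a supremum over all models of a given size.

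Our main tool, Theorem 1, avoids that supremum. It starts from two classical facts. A LAD fit does not change when responses move without crossing it (Koenker and Bassett (1978)), and its distribution can be decomposed according to the interpolated observations (Bassett and Koenker (1978)). We show that these facts reduce exponential inequalities for the fit to one-dimensional calculations. To our knowledge this reduction is new, as are the logistic characterization and the oracle inequalities below.

Section 2 gives the tensorization inequality and the results on degrees of freedom. Section 3 treats tuning and Section 4 computation. Section 5 has concluding remarks, and Section 6 contains the proofs.

## 2. Degrees of Freedom of the LAD-Lasso

We assume (A1) throughout, and (A2) where stated.

**(A1)** The $\varepsilon_i$ are independent with a common continuous distribution function $F$, and $F(0)=1/2$.

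**(A2)** $F$ has a density $f$ and, for some $\sigma>0$ and $\omega\in[0,1]$,
$$(1-\omega)\sigma f\le F(1-F)\le\sigma f\quad\text{almost everywhere.}$$

The case $\omega=0$ is the logistic law $F(x)=(1+e^{-x/\sigma})^{-1}$. With $\omega=1$ the condition is one-sided. It then holds for every log-concave density, with $\sigma=1/\{2f(0)\}$, because $f\circ F^{-1}$ is concave (Bobkov (1996)).

Let
$$\ell(e,u)=|e-u|-|e|,\qquad H(u)=E\ell(\varepsilon_1,u)=\int_0^u(2F-1).$$
For $v\in\mathbb R^n$, put $\ell_n(v)=\sum_i\ell(\varepsilon_i,v_i)$ and $H_n(v)=\sum_iH(v_i)$. With $u_\lambda=X\hat\beta_\lambda-\mu$, define

$$R(\lambda)=H_n(u_\lambda),\qquad \Delta(\lambda)=\ell_n(u_\lambda)=\mathrm{RSA}(\lambda)-\|\varepsilon\|_1 .$$

Thus $R(\lambda)$ is the excess absolute error, relative to $\mu$, in predicting an independent copy $y^*$ of $y$. The quantity $\Delta(\lambda)$ is its in-sample counterpart. We write $L=\log(3np)$ and $[x]_a^b=\min\{\max(x,a),b\}$, and take $\operatorname{sign}(0)=0$.

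**Definition 1.** A Borel map $T:\mathbb R^n\to\mathbb R^n$ is *sign invariant* if $T(y')=T(y)$ whenever $\operatorname{sign}\{y'-T(y)\}=\operatorname{sign}\{y-T(y)\}$ coordinatewise.

The LAD-Lasso fit is sign invariant (Lemma 1). So is the map that clips each $y_i$ to a fixed interval. The second example turns out to be extremal.

**Theorem 1.** *Let $y_1,\dots,y_n$ be independent with continuous distribution functions, and let $T$ be sign invariant. Let $h_i:\mathbb R^2\to[0,\infty)$ be Borel functions that are continuous off the diagonal. If*

$$Eh_i\big(y_i,[y_i]_a^b\big)\le1\quad\text{for all } i \text{ and all real } a\le b, \tag{2.1}$$

*then*

$$E\prod_{i=1}^nh_i\big(y_i,T_i(y)\big)\le1. \tag{2.2}$$

Each fitted value may depend on all the responses, yet Chernoff bounds can be computed as if the pairs $(y_i,T_i(y))$ were independent. No constant is lost, and neither $X$ nor $p$ appears.

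The next result identifies the centering to which we apply Theorem 1.

**Theorem 2.** *Suppose that $F$ has a density, a finite first moment and a unique median. For a constant $K$, the identity*

$$E\{\mathrm{RSA}(\lambda)+K\,df(\lambda)\}=E\|y^*-X\hat\beta_\lambda\|_1 \tag{2.3}$$

*holds for all $n$, $X$, $\mu$ and $\lambda$ if and only if $F$ is logistic with scale $\sigma=K/2$. Necessity already follows from linear models with $n=2$ and $p=1$.*

So the logistic law plays the part for absolute loss that the normal law plays for squared loss. The double exponential law, for which LAD is maximum likelihood, does not.

**Theorem 3.** *Assume* (A2). *There is a universal constant $C$ such that the following hold for all $X$, $\mu$, $\lambda>0$, $t\ge1$ and $\eta\in(0,1]$. The argument $\lambda$ is suppressed.*

(i) *With probability at least $1-2e^{-t}$,*

$$-B\le\Delta+2\sigma\,df-R\le B+2\omega\sigma\,df,\qquad B=\eta(R+\sigma\,df)+C\sigma t/\eta. \tag{2.4}$$

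(ii) *If $\omega\le1/4$, then with probability at least $1-5e^{-t}$,*

$$\sigma\,df\le C(LR+\sigma t),\qquad |\Delta+2\sigma\,df-R|\le(\eta+C\omega L)R+C\sigma Lt/\eta. \tag{2.5}$$

Part (i) has no logarithmic factor. Up to the error $B$, each selected variable hides at most $2\sigma$ of absolute error, however many candidates it was chosen from.

## 3. Tuning Parameter Selection for the LAD-Lasso

Let $\Lambda$ be a deterministic set of $M$ positive values of $\lambda$. We begin with results that place no condition on $X$ or $\mu$.

**Theorem 4.** *Assume* (A2), *and let $t\ge1$ and $\eta\in(0,1]$. In* (i) *and* (ii), *$C$ is universal.*

(i) *Let the errors be logistic with scale $\sigma$, and let $\hat\lambda$ minimize $\mathrm{RSA}+2\sigma\,df$ over $\Lambda$. With probability at least $1-5e^{-t}$,*
$$R(\hat\lambda)\le(1+\eta)\min_{\Lambda}R+C\sigma L(t+\log M)/\eta .$$

(ii) *With probability at least $1-2e^{-t}$, for all $K\ge4\sigma$, every minimizer $\hat\lambda$ of $\mathrm{RSA}+K\,df$ over $\Lambda$ satisfies*
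$$R(\hat\lambda)+K\,df(\hat\lambda)\le3\min_\Lambda(R+K\,df)+C\sigma(t+\log M).$$

(iii) *Let $F$ be fixed and $\log M=o(n)$. Let $\hat\lambda$ minimize the BIC over $\Lambda'=\{\lambda\in\Lambda:df(\lambda)\le n/\log n\}$, assumed nonempty. Then, for a constant $C_F$ depending only on $F$,*
$$R(\hat\lambda)+df(\hat\lambda)\log n\le C_F\min_{\Lambda'}(R+df\log n)+O_P(\log 2M).$$

By (i), $R(\hat\lambda)/\min_\Lambda R\to_P1$ whenever $\min_\Lambda R/(\sigma L\log 2M)\to_P\infty$. This is loss efficiency in the sense of Shao (1997), here for an arbitrary design. Some cap on $df$ is needed in (iii), since (1.3) equals $-\infty$ at an interpolating fit.

Condition (A2) excludes heavy tails. It can be dropped under conditions of the type used by Gao and Huang (2010).

**(B1)** $F$ is fixed and has a continuous positive density $f$ near $0$.

**(B2)** $\mu=X\beta_0$ with $\|\beta_0\|_0\le s$ and $s\ge1$, and $|x_{ij}|\le b_0$ for a constant $b_0$.

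**(B3)** There are integers $D=D_n$ with $s=o(D)$ and $D^2L=o(n)$, and constants $0<c_*\le c^*$, such that $c_*n\|\delta\|_2^2\le\|X\delta\|_2^2\le c^*n\|\delta\|_2^2$ whenever $\|\delta\|_0\le2D$.

**(B4)** $\log M=O(L)$, and $\Lambda$ contains a value $\lambda_0$ with $32b_0\sqrt{nL}\le\lambda_0=O(\sqrt{nL})$.

Put $\Lambda_D=\{\lambda\in\Lambda:df(\lambda)\le D\}$, $K_0=1/\{2f(0)\}$ and $m_n=\|\varepsilon\|_1/n$. Let $\hat\lambda$ minimize one of the following over $\Lambda_D$:

- $\mathrm{RSA}+K_n\,df$, where $K_n$ may depend on the data;
- the criterion (1.3), in which case we set $K_n=\kappa_nm_n$.

**Theorem 5.** *Assume* (B1)–(B4).

(i) *If $P(K_n\ge K_0+c_0)\to1$ for some $c_0>0$, and $sDK_n=o_P(n)$, then*
$$\|\hat\beta_{\hat\lambda}-\beta_0\|_2^2=O_P\Big(\frac{s(L+K_n)}n\Big),\qquad df(\hat\lambda)=O_P\Big(s+\frac{sL}{K_n}\Big).$$

(ii) *If $f$ is Lipschitz near $0$, $D^2L^3=o(n)$ and $K_n=K_0+o_P(1/L)$, then for every fixed $\eta>0$,*
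$$R(\hat\lambda)\le(1+\eta)\min_{\Lambda_D}R+O_P(L\log 2M).$$

By (i), any *constant* penalty above $K_0$ per variable gives the rate $s\log(np)/n$, with no moment assumption. The ordinary BIC gives the same rate whenever $E|\varepsilon_1|<\infty$. For Cauchy errors $m_n=O_P(\log n)$, so the BIC gives the rate $s(L+\log^2n)/n$, provided $sD\log^2n=o(n)$.

Part (ii) covers the AIC of Gao and Huang under double exponential errors, where $E|\varepsilon_1|=K_0$. For normal errors it applies with $\kappa_n=\pi/2$ in place of $1$.

## 4. Computation of the Criteria

Problem (1.2) is a linear program. If its solution is not unique, at most $p$ further linear programs give the lexicographic minimizer. The bounds depend on the grid only through $\log M$, so very fine grids are allowed.

The constant $K_0$ can be estimated from the fit at $\lambda_0$. Let $\hat f$ be the proportion of its residuals in $[-h,h]$, divided by $2h$, where $h=(D^2L/n)^{1/4}$. By Lemma 4, these residuals are uniformly within $O_P(h^2)$ of the errors. If $f$ is Lipschitz near $0$, bracketing the count between two binomial counts gives
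$$\hat f-f(0)=O_P\{h+(nh)^{-1/2}\}=O_P(h).$$
Hence Theorem 5(ii) applies to $K_n=1/(2\hat f)$ when $D^2L^5=o(n)$. This rule requires no knowledge of the error law.

## 5. Concluding Remarks

The number of selected variables is the right measure of complexity for the LAD-Lasso under absolute loss. The cost per variable is $1/\{2f(0)\}$. This is exact in expectation for logistic errors, and approximate for other laws when the fit is uniformly close to $\mu$.

The proof of Theorem 3(i) uses only sign invariance. With $df$ read as the number of zero residuals, it therefore applies to other sign invariant procedures, such as LAD fits with other convex penalties.

Our results concern finite grids, and we make no claim of uniformity over all $\lambda>0$. We also do not address sign consistency of the tuned estimator, which is the other part of the problem posed by Gao and Huang.

## 6. Proofs

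The argument has three steps.

*Step 1.* We prove Theorem 1 by comparison with a product probability measure.

*Step 2.* We compute the mean and an exponential moment for one clipped observation. This gives Theorems 2–4.

*Step 3.* We show that the selected fit is uniformly close to $\mu$, and then use sign invariance to replace the tails of $F$ by logistic tails. This gives Theorem 5.

**Proof of Theorem 1.** Fix $i$ and drop it from the notation. Let $P$ be the law of $y_i$, and define
$$J^-(u)=\int_{e<u}h(e,u)P(de),\quad J^+(u)=\int_{e>u}h(e,u)P(de),\quad \gamma(de)=h(e,e)P(de).$$
The functions $J^\pm$ are lower semicontinuous by Fatou's lemma. Condition (2.1) says that $J^-(a)+\gamma([a,b])+J^+(b)\le1$ for $a\le b$. Set
$$G(u)=\sup_{a\le u}\{J^-(a)+\gamma([a,u])\}.$$
Then $J^-\le G\le1-J^+$, and $G(v)\ge G(u)+\gamma((u,v])$ for $u<v$. In particular, $G$ is nondecreasing with values in $[0,1]$.

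Take the probability measure on $[-\infty,\infty]$ with distribution function $G(u+)$, and move its masses at $\pm\infty$ to $\pm m$. Call the result $\nu$. By lower semicontinuity, for $|u|<m$,

$$\nu((-\infty,u))=G(u-)\ge J^-(u),\qquad \nu((u,\infty))=1-G(u+)\ge J^+(u). \tag{6.1}$$

Also $\nu\ge\gamma$ as measures.

Now partition $\mathbb R^n$ into the sets $\Omega_z=\{y:\operatorname{sign}(y-T(y))=z\}$, for $z\in\{-1,0,1\}^n$. Fix $z$ and let $I=\{i:z_i=0\}$. For $w\in\mathbb R^I$, let $y^k(w)$ equal $w$ on $I$ and $kz_i$ at each $i\notin I$. Let $W$ be the Borel set of $w$ such that $y^k(w)\in\Omega_z$ for all large integers $k$.

If $y\in\Omega_z$, then $y^k(y_I)-T(y)$ has sign vector $z$ for all large $k$. Sign invariance gives $T(y^k(y_I))=T(y)$ for these $k$, and so $y_I\in W$. It follows that $\tau(w)=\lim_kT(y^k(w))$ exists on $W$, is Borel, and satisfies $\tau_I(w)=w$. Moreover $T(y)=\tau(y_I)$ on $\Omega_z$. A second use of sign invariance gives
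$$\Omega_z=\{y:\ y_I\in W,\ z_i(y_i-\tau_i(y_I))>0\text{ for all }i\notin I\}.$$

By Tonelli's theorem,
$$
\begin{aligned}
&E\Big[\prod_ih_i(y_i,T_i(y));\ y\in\Omega_z,\ \|T(y)\|_\infty<m\Big]\\
&\quad=\int_{W\cap\{\|\tau\|_\infty<m\}}\ \prod_{z_i=-1}J_i^-(\tau_i(w))\prod_{z_i=1}J_i^+(\tau_i(w))\prod_{i\in I}\gamma_i(dw_i).
\end{aligned}
$$
By (6.1) and $\gamma_i\le\nu_i$, this is at most $(\nu_1\otimes\dots\otimes\nu_n)(\Omega_z)$. These bounds sum to one over $z$. Letting $m\to\infty$ proves (2.2). ∎

The first two parts of the next lemma are standard for unique solutions. We give proofs that cover ties.

**Lemma 1.** (i) *The map $y\mapsto X\hat\beta_\lambda$ is sign invariant, and hence so is $\varepsilon\mapsto u_\lambda$.*

(ii) *Almost surely, $df(\lambda)=\#\{i:\varepsilon_i=u_{\lambda,i}\}$.*

(iii) *If $T$ is sign invariant and all coordinates but $y_i$ are fixed, then $T_i(y)=[y_i]_a^b$ for some $-\infty\le a\le b\le\infty$.*

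**Proof.** (i) The solution set of (1.2) is nonempty, compact and convex. Its lexicographic minimum is a semialgebraic, hence Borel, function of $y$.

Let $\hat\beta$ be the estimate at $y$, and suppose that $y'-X\hat\beta$ and $y-X\hat\beta$ have the same signs. The two objectives then differ by a constant on a neighborhood $U$ of $\hat\beta$. By convexity, $\hat\beta$ is a solution for $y'$, and the two solution sets agree on $U$. If $y'$ had a lexicographically smaller solution, the segment joining it to $\hat\beta$ would contain one in $U$. That point would also be a solution for $y$, a contradiction.

(ii) Let $A$ be the support of $\hat\beta$ and $I$ the set of zero residuals. Suppose that $v\ne0$ is supported on $A$ and $X_{I,A}v_A=0$. Along $\hat\beta+xv$ the objective is affine for small $|x|$, and hence constant. This contradicts lexicographic minimality, so $X_{I,A}$ has rank $|A|\le|I|$.

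If $|A|<|I|$, then $y_I=X_{I,A}\hat\beta_A$ lies in one of finitely many proper subspaces. This has probability zero, because the $y_i$ are independent and have no atoms.

(iii) Let $\phi(x)$ be the value of $T_i$ when $y_i=x$. If $\phi(x)<x$, then $\phi$ is constant on $(\phi(x),\infty)$. Any two such half-lines overlap, so all such $x$ give the same value $b$. Put $b=\infty$ if there is no such $x$. Define $a$ in the same way from the points with $\phi(x)>x$. Then $\phi=a$ on $(-\infty,a)$ and $\phi=b$ on $(b,\infty)$, which forces $a\le b$. On $[a,b]$ we must have $\phi(x)=x$. ∎

**Lemma 2.** *Let $\varepsilon\sim F$ and $u=[\varepsilon]_a^b$, with $a\le b$ real. Then*
$$E\{H(u)-\ell(\varepsilon,u)\}=2\int_a^bF(1-F).$$
*If $E|\varepsilon|<\infty$, we may also take $a=-\infty$ or $b=\infty$.*

**Proof.** Since $\ell(e,u)=\int_0^u(2\cdot1\{e\le x\}-1)dx$,
$$H(u)-\ell(\varepsilon,u)=2\int_0^a(F(x)-1\{\varepsilon\le x\})dx+2\int_a^bF(x)1\{\varepsilon>x\}dx .$$
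Take expectations. Infinite endpoints follow by dominated convergence. ∎

**Proof of Theorem 2.** All terms are integrable, because $\|u_\lambda\|_1\le\|\varepsilon\|_1+\|y\|_1$. Let $q=2F(1-F)-Kf$. By Lemma 1(iii), $u_{\lambda,i}=[\varepsilon_i]_{a_i}^{b_i}$, where $a_i$ and $b_i$ depend only on the other errors. Conditioning on those errors and using Lemmas 1(ii) and 2,
$$E(R-\Delta-K\,df)=\sum_iE\int_{a_i}^{b_i}q .$$
Identity (2.3) says that the left side is zero. For the logistic law with $K=2\sigma$ we have $q=0$, which proves sufficiency.

For necessity, take $X=(1,1)'$, $\lambda=1$ and $\beta_0=-\theta$. Both coordinates of $u_\lambda$ equal the median of $\varepsilon_1,\varepsilon_2,\theta$. Thus $[a_1,b_1]$ has endpoints $\varepsilon_2$ and $\theta$, and symmetrically for $[a_2,b_2]$. Hence (2.3) gives
$$\int_{-\infty}^\theta qF+\int_\theta^\infty q(1-F)=0\quad\text{for all }\theta .$$
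Differentiating, $q(2F-1)=0$ almost everywhere. As the median is unique, $q=0$ almost everywhere. Therefore $K>0$ and $F'=2F(1-F)/K$. With $F(0)=1/2$, the only solution is the logistic law of scale $K/2$. ∎

For Theorem 3 we rescale so that $\sigma=1$. By (A2), $\log\{F/(1-F)\}$ has derivative at least one wherever $0<F<1$. Hence $|2F(x)-1|\ge\tanh(|x|/2)$, and

$$|u|\ge H(u)\ge2\log\cosh(u/2)\ge\max\{\min(u^2,|u|)/5,\ |u|-2\}. \tag{6.2}$$

Also $f\ge(1-F)/2$ on $(0,\infty)$, so

$$P(\varepsilon>x+x')\le e^{-x'/2}P(\varepsilon>x),\qquad x,x'\ge0. \tag{6.3}$$

The same bound holds for the left tail. Choose a Borel function $w$ with $1-\omega\le w\le1$ and $wf=F(1-F)$ almost everywhere. Define
$$\xi(e,u)=H(u)-\ell(e,u)-2w(u)1\{e=u\},\qquad V(e,u)=\min(u^2,1)+1\{e=u\}.$$

**Lemma 3.** *There is a universal $C_1\ge8$ such that, for all real $a\le b$, $u=[\varepsilon]_a^b$ and $|\theta|\le1/C_1$,*
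$$E\exp\{\theta\xi(\varepsilon,u)-C_1\theta^2V(\varepsilon,u)\}\le1 .$$

**Proof.** Lemma 2 gives $E\xi=0$. We claim that, for a universal $C_1\ge 8$,

$$E\{(\xi^2+V^2)e^{|\xi|/8}\}\le C_1EV. \tag{6.4}$$

On $\{|u|\le1\}$ we have $|\xi|\le2|u|+2\cdot1\{\varepsilon=u\}\le4$, so the integrand is at most $10e^{1/2}V$.

For $u>0$ we have $\ell(e,u)=u-2\min(e_+,u)$, and (6.2) gives $|\xi|\le4+2\varepsilon_+$. The event $\{u>1\}$ is empty, the whole space, or $\{\varepsilon>1\}$. By (6.3), conditionally on this event, $|\xi|$ is stochastically bounded by $6+4Z$ with $Z$ standard exponential. Since $1\le V\le2$ there, the event contributes at most a constant times $E(V;u>1)$. The event $\{u<-1\}$ is treated in the same way. This proves (6.4).

Put $x=\theta\xi-C_1\theta^2V$. Then $x\le|\xi|/8$ and $x^2/2\le\theta^2(\xi^2+V^2)$. From $e^x\le1+x+x^2e^{x_+}/2$ and (6.4),
$$Ee^x\le1-C_1\theta^2EV+C_1\theta^2EV=1.\qquad∎$$

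**Proof of Theorem 3.** (i) The function $h=\exp(\theta\xi-C_1\theta^2V)$ is continuous off the diagonal. Apply Theorem 1 to $\varepsilon\mapsto u_\lambda$ with $\theta=\pm\eta/(5C_1)$, using Lemma 3. By Markov's inequality, with probability at least $1-2e^{-t}$,
$$\Big|\sum_i\xi(\varepsilon_i,u_{\lambda,i})\Big|\le\frac\eta5\sum_iV(\varepsilon_i,u_{\lambda,i})+\frac{5C_1t}\eta .$$
By (6.2) and Lemma 1(ii), $\sum_iV\le5R+df$. Also $\Delta+2\,df-R+\sum_i\xi$ lies in $[0,2\omega\,df]$. This gives (2.4).

(ii) Let $g=10L$ and fix $v\in\mathbb R^n$. Since $|\ell(\cdot,v_i)|\le|v_i|$, Hoeffding's lemma and (6.2) give
$$\log E\exp[g\{H(v_i)-\ell(\varepsilon_i,v_i)\}]\le\min(g^2v_i^2/2,\ 2g|v_i|)\le10g^2H(v_i).$$
Therefore

$$P\{H_n(v)-\ell_n(v)>10gH_n(v)+x/g\}\le e^{-x}. \tag{6.5}$$

For a set $A$ of $k$ columns, let $U_A=\{X_Ab-\mu:b\in\mathbb R^k\}\cap[-5n,5n]^n$. This set has a $1/(ng)$-net in the sup norm with at most $(21n^2g)^k$ points. Apply (6.5) to every net point, for every $A$, with $x=k\log(42n^2pg)+t+\log2$. The total failure probability is at most $\sum_{k\ge0}2^{-k-1}e^{-t}=e^{-t}$.

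Now $\log(42n^2pg)\le g$, and $H$ and $\ell(e,\cdot)$ are 1-Lipschitz. So, outside the failure event, for all $A$ and all $v\in U_A$,

$$H_n(v)-\ell_n(v)\le100LH_n(v)+|A|+t+13. \tag{6.6}$$

If $\|u_\lambda\|_\infty>5n$, then $R\ge n\ge df$ by (6.2). Otherwise (6.6) applies to $u_\lambda$ with $|A|=df$. Part (i) with $\eta=1/4$ and $\omega\le1/4$ gives
$$R-\Delta\ge\tfrac54df-\tfrac14R-Ct.$$
Comparing this with (6.6) yields $df\le C(LR+t)$, with probability at least $1-3e^{-t}$.

Finally, apply (i) with $\eta$ replaced by $\eta/\{(1+C)L\}$ and insert this bound on $df$. This gives the second inequality in (2.5). ∎

We will use the following consequence of the mean value theorem. If (1.3) is no larger at $\hat\lambda$ than at $\lambda$, and both values of RSA are positive, then

$$\Delta(\hat\lambda)+K\,df(\hat\lambda)\le\Delta(\lambda)+K\,df(\lambda), \tag{6.7}$$

where $K=\kappa_nS/n$ for some $S$ between $\mathrm{RSA}(\hat\lambda)$ and $\mathrm{RSA}(\lambda)$.

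**Proof of Theorem 4.** Apply Theorem 3 to every $\lambda\in\Lambda$, with $t'=t+\log M$ in place of $t$.

(i) Use (2.5), with $\omega=0$ and $\eta/3$ in place of $\eta$, at $\hat\lambda$ and at the minimizer of $R$. The claim follows because $(1+\eta/3)/(1-\eta/3)\le1+\eta$.

(ii) By (2.4) with $\eta=1/4$, for all $K\ge4\sigma$ and all $\lambda\in\Lambda$,

$$\tfrac7{16}(R+K\,df)-C\sigma t'\le\Delta+K\,df\le\tfrac54(R+K\,df)+C\sigma t'. \tag{6.8}$$

The ratio of the two leading constants is $20/7<3$.

(iii) Fix $t$ and let $m=E|\varepsilon_1|$, which is finite by (6.3). By (2.4) and the law of large numbers, with probability at least $1-2e^{-t}-o(1)$,
$$nm/2\le\mathrm{RSA}(\lambda)\le2nm+2R(\lambda)\quad\text{for all }\lambda\in\Lambda'.$$
For such $\lambda$, the definition of $\hat\lambda$ gives $\mathrm{RSA}(\hat\lambda)\le e^{1/2}\mathrm{RSA}(\lambda)$. Hence, for large $n$, the constant in (6.7) satisfies
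$$K\ge(m/4)\log n\ge4\sigma,\qquad K\,df(\lambda)\le2m\,df(\lambda)\log n+2R(\lambda).$$
Combining (6.7) and (6.8) completes the proof. ∎

From now on, $c$ and $C$ denote positive constants that may depend on the constants in (B1)–(B4) and Theorem 5. The next lemma is of a known type. Its proof adapts arguments of van de Geer (2008), Bickel, Ritov and Tsybakov (2009), and Belloni and Chernozhukov (2011).

**Lemma 4.** *Assume* (B1)–(B4). *Let $r=r_n\to0$ be deterministic, with $D\sqrt{L/n}=o(r)$. With probability tending to one:*

(i) *$df(\lambda_0)\le Cs$, $\ R(\lambda_0)+|\Delta(\lambda_0)|\le CsL$, and $\|u_{\lambda_0}\|_\infty\le Cs\sqrt{L/n}<r$;*

(ii) *if $\|\delta\|_0\le2D$ and $\|X\delta\|_\infty\ge r$, then $\min\{\ell_n(X\delta),H_n(X\delta)\}\ge cnr^2/D$.*

**Proof.** Write $f_0=f(0)$. Near zero, $f_0v^2/2\le H(v)\le2f_0v^2$. Let
$$Z(\rho)=\sup_{\|\delta\|_1\le\rho}|\ell_n(X\delta)-H_n(X\delta)|.$$
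The symmetrization and contraction inequalities (Ledoux and Talagrand (1991)), each costing a factor of two, give $EZ(\rho)\le4\rho b_0\sqrt{2n\log(2p)}$. Changing one error changes $Z(\rho)$ by at most $2b_0\rho$. By the bounded differences inequality, with probability at least $1-e^{-2L}$,

$$Z(\rho)\le8b_0\rho\sqrt{nL}\le\lambda_0\rho/4. \tag{6.9}$$

We use (6.9) at three deterministic radii. All tend to zero, so the quadratic bounds on $H$ apply on the corresponding balls.

(i) Let $\rho_1=C_2s\lambda_0/n$ with $C_2>40/(f_0c_*)$. Let $\hat\delta=\hat\beta_{\lambda_0}-\beta_0$, and let $A_0$ be the support of $\beta_0$. If $\delta$ lies on the segment from $0$ to $\hat\delta$ and $\|\delta\|_1\le\rho_1$, then convexity and (6.9) give
$$H_n(X\delta)+\lambda_0\|\delta\|_1\le\lambda_0\rho_1/4+2\lambda_0\|\delta_{A_0}\|_1 .$$
In particular, $H_n(X\delta)\le5\lambda_0\rho_1/4$.

Suppose that such a $\delta$ has $\|\delta\|_1=\rho_1$. Then $\|\delta_{A_0}\|_1\ge3\rho_1/8$. Split its coordinates, in decreasing order of magnitude, into blocks of size $D$. The first block has $\ell_2$ norm at least $3\rho_1/(8\sqrt s)$. The $\ell_2$ norms of the other blocks sum to at most $\rho_1/\sqrt D$. By (B3), $\|X\delta\|_2\ge\rho_1\sqrt{nc_*/s}/4$ for large $n$. Thus
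$$H_n(X\delta)\ge f_0c_*C_2\lambda_0\rho_1/32>5\lambda_0\rho_1/4,$$
a contradiction. Hence $\|\hat\delta\|_1<\rho_1$ and $R(\lambda_0)\le5\lambda_0\rho_1/4$. With (6.9), this gives the bounds on $R$, $\Delta$ and $u_{\lambda_0}$.

Next let $\tau=\lambda_0/(16f_0c^*n)$, let $k$ be the least integer above $42\rho_1/\tau$, and put $\rho_2=\rho_1+\tau k$. Note that $k=O(s)$. Suppose that $df(\lambda_0)\ge k$. Let $v$ equal the sign of $\hat\beta_{\lambda_0}$ on $k$ active coordinates and zero elsewhere. At the optimum, the loss has a subgradient equal to $-\lambda_0\operatorname{sign}(\hat\beta_{\lambda_0})$ on the active set. Therefore
$$
\begin{aligned}
\tau\lambda_0k&\le\ell_n(X(\hat\delta-\tau v))-\ell_n(X\hat\delta)\\
&\le4f_0\|X\hat\delta\|_2^2+4f_0\tau^2c^*nk+\lambda_0\rho_2/2\\
&\le\tfrac{21}2\lambda_0\rho_1+\tfrac34\tau\lambda_0k .
\end{aligned}
$$
This gives $k\le42\rho_1/\tau$, a contradiction. So $df(\lambda_0)<k$.

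(ii) Let $\rho_3=r/b_0$, so that $\|\delta\|_1\ge\rho_3$. Shrink $\delta$ to $\delta'$ with $\|\delta'\|_1=\rho_3$. Then $H_n(X\delta')\ge f_0c_*n\rho_3^2/(4D)$, while $Z(\rho_3)=o(n\rho_3^2/D)$ by (6.9). The claim therefore holds at $\delta'$. It holds at $\delta$ because both functions are convex and vanish at zero. ∎

**Lemma 5.** *Assume* (B1) *and let $r$ be small. There are $\sigma_r$ and $\omega_r$, with $2\sigma_r\to K_0$ and $\omega_r\to0$ as $r\to0$, such that the following holds. Outside events with the probabilities allowed in Theorem 3, inequalities* (2.4) *and* (2.5) *hold with $(\sigma_r,\omega_r)$ whenever $\|u_\lambda\|_\infty<r$. If $f$ is Lipschitz near $0$, then $|2\sigma_r-K_0|+\omega_r=O(r)$.*

**Proof.** Let $\sigma_r$ and $(1-\omega_r)\sigma_r$ be the maximum and minimum of $F(1-F)/f$ on $[-r,r]$. This function equals $K_0/2$ at zero, which gives the stated limits and rates.

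Let $F^\circ$ equal $F$ on $[-r,r]$, and extend $\log\{F^\circ/(1-F^\circ)\}$ linearly with slope $1/\sigma_r$ on both sides. Then $F^\circ$ satisfies (A2) with $(\sigma_r,\omega_r)$. The variables $\varepsilon_i^\circ=(F^\circ)^{-1}(F(\varepsilon_i))$ are independent with law $F^\circ$, and $[\varepsilon_i^\circ]_{-r}^r=[\varepsilon_i]_{-r}^r$.

If $\|u_\lambda\|_\infty<r$, sign invariance shows that the errors $\varepsilon^\circ$ produce the same $u_\lambda$. The values of $\Delta$ and $R$, and the number of zero residuals, are then also unchanged. Now apply Theorem 3 to $\varepsilon^\circ$. ∎

**Proof of Theorem 5.** Choose a deterministic $r\to0$ such that $D\sqrt{L/n}=o(r)$ and $s(L+K_n)=o_P(nr^2/D)$. In (i), any sequence tending to zero slowly enough will do. In (ii), take $r=(D^2L^3/n)^{1/4}/L$, which also satisfies $rL\to0$. Unless stated otherwise, the claims below hold with probability tending to one.

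By Lemma 4(i), $\lambda_0\in\Lambda_D$. We claim that

$$\Delta(\hat\lambda)\le Cs(L+K_n). \tag{6.10}$$

For the linear criterion this follows by comparison with $\lambda_0$. For (1.3), note that $m_n\ge c$, $\mathrm{RSA}(\lambda_0)\le2nm_n$ and $\kappa_ns/n\to0$. Hence
$$\mathrm{RSA}(\hat\lambda)\le\mathrm{RSA}(\lambda_0)e^{\kappa_ndf(\lambda_0)/n}\le\mathrm{RSA}(\lambda_0)+4K_n\,df(\lambda_0),$$
and (6.10) follows again.

Let $\lambda^*$ minimize $R$ over $\Lambda_D$, so that $R(\lambda^*)\le CsL$. By Lemma 4 and (6.10), $\|u_\lambda\|_\infty<r$ for each $\lambda\in\{\hat\lambda,\lambda^*,\lambda_0\}$. Fix $\eta_0\in(0,1)$ and apply Lemma 5 over $\Lambda$ with $t=L+\log M=O(L)$. At these three values of $\lambda$,

$$(1-\eta_0)R-(2+\eta_0)\sigma_r\,df-CL\le\Delta\le2R+C(D+L). \tag{6.11}$$

Together with (6.10), this gives $|\Delta|\le C(DL+sK_n)$ at all three. Consequently, for either criterion, (6.7) holds for $\lambda=\lambda_0$ and for $\lambda=\lambda^*$, with

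$$K=K_n\big[1+O\{(DL+sK_n)/n\}\big]. \tag{6.12}$$

(i) Choose $\eta_0$ small enough that $K-(2+\eta_0)\sigma_r\ge cK_n$. By (6.7) and (6.11),
$$(1-\eta_0)R(\hat\lambda)+cK_n\,df(\hat\lambda)\le\Delta(\lambda_0)+K\,df(\lambda_0)+CL\le Cs(L+K_n).$$
Since $\|u_{\hat\lambda}\|_\infty<r$, (B3) gives $R(\hat\lambda)\ge f(0)c_*n\|\hat\beta_{\hat\lambda}-\beta_0\|_2^2/2$. Both assertions follow.

(ii) By (6.12) and Lemma 5, $|K-2\sigma_r|+\omega_r=o_P(1/L)$. Fix $t\ge1$ and $\eta'\in(0,1/2)$. Apply both inequalities in (2.5), through Lemma 5, over $\Lambda$. With probability at least $1-5e^{-t}-o(1)$, at both $\hat\lambda$ and $\lambda^*$,
$$|\Delta+K\,df-R|\le2\eta'R+CL(t+\log M)/\eta'.$$
Then (6.7) gives
$$(1-2\eta')R(\hat\lambda)\le(1+2\eta')R(\lambda^*)+CL(t+\log M)/\eta'.$$
Choosing $\eta'$ small completes the proof. ∎
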